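# Stopping a Calibrated Conversation, Prematurely

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that exchange probabilities can be trained so that each message is calibrated given the message before it. Can such a conversation be stopped as soon as it becomes confident? Suppose we act the first time some action receives probability at least $1-\delta$. If messages are calibrated given the whole transcript, we act wrongly with probability at most $\delta$. We show that under conversation calibration the worst-case error over $K$ rounds is instead
$$(1+o(1))\,\min\Big\{1,\ \delta\sqrt{\pi K/8}\Big\}$$
as $K\to\infty$ and $\delta\to0$ at any relative rate. The upper bound comes from a version of Ville's inequality for sequences that are supermartingales only with respect to their previous value. We determine its best constant up to a bounded additive term. The lower bound is attained by two exact Bayesians, because Bayesians who see only the last message can approximate every finite binary calibrated conversation. Calibrating against the last $w$ messages improves the factor only to order $\sqrt{K/w}$. Giving the calibrator the highest confidence expressed so far removes it for all thresholds at once.

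## 1 Introduction

When two agents hold different evidence about a decision, a short way to pool it is to pass a forecast back and forth. Shi et al. (2026) study this interface for transformers and language models. In their probability protocol, each speaker sees its own observation and the previous forecast. A post-hoc map, fitted on labelled examples, corrects each new forecast. The goal is *conversation calibration*: a reported probability should equal the true frequency given both that report and the preceding one.

Their protocol runs for a fixed number of rounds. Since every round costs a model call, a user will want to stop once the answer looks settled, at a threshold suited to the application. This appears safe. Every message is calibrated, and the expected squared loss never increases from one round to the next. However, the event that a conversation is confident *for the first time* depends on the whole transcript, while the calibration guarantee covers two messages at a time. We therefore ask:

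<p align="center"><em>How often is the first confident message of a calibrated conversation wrong?</em></p>

### 1.1 Our contributions

Two classical arguments bracket the answer at confidence $1-\delta$. Calibration given the full transcript yields error at most $\delta$ by optional stopping. Calibration in each round separately yields $K\delta$ by a union bound. To our knowledge, no better bound was known under conversation calibration. We prove three results.

First, we find the worst-case error, including its leading constant (Theorem 3.2). It grows as $\delta\sqrt{\pi K/8}$ until it reaches one. After about $8/(\pi\delta^2)$ rounds, the first confident message can be wrong on almost every instance, even with two equally likely actions. The main tool is a maximal inequality whose best constant is $\sqrt{\pi K/8}+O(1)$ (Theorem 3.1).

Second, we show that better reasoning does not help. Up to one opening round and an arbitrarily small perturbation, every finite binary calibrated conversation is produced by two Bayesians running the protocol of Shi et al. (Theorem 4.1).

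Third, we show which memory does help. No fixed window of recent messages changes the square-root growth, but one running maximum restores the error bound $\delta$ (Section 5).

Appendix A discusses earlier work and the sources of our techniques. Complete proofs are in Appendices C–E.

## 2 Preliminaries

Alice observes $x_A$, Bob observes $x_B$, and the correct action $a^\star$ lies in a finite set $\mathcal A$. These variables have a joint distribution.

**Communication protocol.** In round $k\le K$ the speaker $\sigma(k)$, who is Alice for odd $k$ and Bob for even $k$, sends a distribution $\hat p_k$ on $\mathcal A$. For binary actions we identify a forecast with the probability it gives to action 1. The *last-message Bayesian protocol* of Shi et al. starts from a constant $p_0$ and sets
$$p_k=\Pr(a^\star=1\mid x_{\sigma(k)},p_{k-1}).\tag{1}$$

**Calibration.** We use the following definition of Shi et al., which adapts one of Collina et al. (2025). Take $\hat p_0$ to be constant.

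**Definition 2.1 (Conversation calibration).** The forecasts $\hat p_1,\dots,\hat p_K$ are *conversation-calibrated* if $\Pr(a^\star=a\mid\hat p_{k-1},\hat p_k)=\hat p_k(a)$ almost surely for all $a$ and $k$.

The tower property shows that (1) satisfies this condition. So do the messages produced by Algorithm 1 of Shi et al. at its population optimum.

**Stopping.** Fix $\delta\in(0,1/2)$. A forecast is *confident in $a$* if it gives $a$ probability at least $1-\delta$. Let $\tau$ be the first confident round, with $\tau=\infty$ if there is none.

**Definition 2.2 (Stopping error).** The *stopping error* is the probability that $\tau\le K$ and $\hat p_\tau$ is confident in an action other than $a^\star$. Its supremum over all finite action sets and all conversation-calibrated forecasts is $\mathrm{err}(K,\delta)$.

**Definition 2.3 (One-step supermartingale).** Nonnegative integrable variables $X_1,\dots,X_K$ form a *one-step supermartingale* if $\mathbb E[X_{k+1}\mid X_k]\le X_k$ for all $k<K$. Let $C_K$ be the least constant such that every such sequence satisfies
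$$\Pr\Big(\max_{k\le K}X_k\ge t\Big)\le C_K\,\frac{\mathbb E X_1}{t}\qquad\text{for all }t>0.$$

For ordinary supermartingales, Ville's inequality gives the constant 1.

## 3 When can a calibrated conversation stop early?

The error can exceed $\delta$ after only three rounds; Appendix B gives a warm-up example with sixteen instances. The mechanism is that one forecast value can pool instances whose confidence is rising with instances whose confidence is falling. The pool has no drift, so it passes the calibration test. Yet each instance can keep moving in its own direction, and different instances can take turns crossing the threshold. The next theorem measures how far this can go.

**Theorem 3.1 (Ville's inequality with one step of memory).** For every $K\ge1$,
$$\sqrt{\pi K/8}\ \le\ C_K\ \le\ \min\Big\{\sqrt{9K/8},\ \sqrt{\pi K/8}+16\Big\}.$$

*Proof sketch.* For the lower bound, a point moves at unit speed around a cycle from a random start. Seen two rounds at a time, its distance from the origin looks like that of a random walk. The point is certain to reach the origin, while the walk does so with probability about $\sqrt{8/(\pi K)}$. For the upper bound, we construct weights $g_k$ with values in $[0,1]$ such that $\sum_k g_k(X_k)(X_k-X_{k+1})$ is always nonnegative, and is at least about $\sqrt{8/(\pi K)}$ on every path that reaches 1. The mean of this sum is at most $\mathbb EX_1$.

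**From crossings to errors.** On instances where action $a$ is wrong, the reported odds of $a$ form a one-step supermartingale. This turns Theorem 3.1 into an error bound, which is asymptotically exact in every regime.

**Theorem 3.2 (The price of stopping early).** For all $K$ and $\delta$,
$$\mathrm{err}(K,\delta)\le C_K\,\frac{\delta}{1-\delta}.$$
As $K\to\infty$ and $\delta\to0$, at any relative rate,
$$\mathrm{err}(K,\delta)=(1+o(1))\min\Big\{1,\ \delta\sqrt{\pi K/8}\Big\}.$$
The lower bound holds with two equally likely actions and finitely many forecast values.

*Proof sketch.* For the upper bound, apply Theorem 3.1 to each action and sum. The lower bound needs more than the cycle example, because an instance must become confidently wrong *before* it becomes confidently right. We join two tracks, one leading to confidence in each action. Instances wait on their correct track, short of the threshold, and leave in turn for the end of the wrong track. Calibration forces some mass to reach the correct threshold along the way. We route instances that have already been stopped there first.

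**Remark 3.3 (Auditing from consecutive rounds).** Let $Z_1,\dots,Z_K$ be any finite-valued process, and let $\tilde Z$ be the Markov chain with the same laws of consecutive pairs. Then for any sets $A_k$,
$$\Pr(\exists k:Z_k\in A_k)\le C_K\Pr(\exists k:\tilde Z_k\in A_k).$$
Indeed, let $h_k(z)=\Pr(\exists j\ge k:\tilde Z_j\in A_j\mid\tilde Z_k=z)$. Then $h_k(Z_k)$ is a one-step supermartingale that equals 1 when $Z_k\in A_k$.

## 4 Does Bayesian reasoning prevent the failure?

Conversation calibration relaxes Bayesian reasoning, so one might hope that the examples above cannot arise from (1). We show that the relaxation is essentially exact.

**Theorem 4.1 (Calibrated conversations are Bayesian conversations).** Let $a^\star$ be binary, and let $q_1,\dots,q_K$ be finite-valued and conversation-calibrated, with $q_1$ constant. For every $\varepsilon>0$ there are finite-valued observations $x_A,x_B$, on an extension of the probability space, for which the messages (1) satisfy
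$$\max_{k\le K}|p_k-q_k|\le\varepsilon\quad\text{almost surely.}$$
Moreover, the asymptotic lower bound of Theorem 3.2 holds for the protocol (1).

*Proof sketch.* Each agent holds one encrypted box for each of its turns. The box contains the intended forecast and the key to the other agent's next box. Each key comes with a little evidence about $a^\star$, arranged so that an honest posterior reveals the key in its low-order digits. A speaker who sees only the last message can open exactly one box.

## 5 What should the calibrator remember?

The obvious repair is a longer context. Let $\mathrm{err}_w(K,\delta)$ be the worst stopping error when each $\hat p_k$ is calibrated given $\hat p_{k-w},\dots,\hat p_k$, omitting indices below 1.

**Proposition 5.1 (A window only rescales time).** With $N=\lceil K/w\rceil$,
$$\mathrm{err}(N,\delta)\le\mathrm{err}_w(K,\delta)\le\mathrm{err}(2N,\delta).$$

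*Proof sketch.* For the first inequality, repeat each message $w$ times. For the second, keep only the first confident message and the last message of each block of $w$ rounds.

Thus a window keeps the error within a constant multiple of $\delta$, for all $\delta$, only if it covers a constant fraction of the conversation.

**A calibration algorithm that permits stopping.** A much smaller summary suffices. Let $M_k=\max_{j\le k}\max_a\hat p_j(a)$, with $M_0=0$. We add this one input to the algorithm of Shi et al.

> **Algorithm 1: post-hoc calibration with a running maximum.**
> For $k=1,\dots,K$:
> 1. On each training example, obtain the speaker's raw forecast $\tilde p_k$ from its observation and $\hat p_{k-1}$.
> 2. Fit a map $h_k$ predicting $a^\star$ from $(\tilde p_k,\hat p_{k-1},M_{k-1})$ under a strictly proper loss.
> 3. Send $\hat p_k=h_k(\tilde p_k,\hat p_{k-1},M_{k-1})$ and update $M_k$.

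**Proposition 5.2 (One number restores every threshold).** Suppose each $h_k$ is the conditional distribution of $a^\star$ given its inputs. Then the messages are conversation-calibrated, and for every $\delta\in(0,1/2)$ the stopping error is at most $\delta\Pr(\tau\le K)$.

*Proof sketch.* For every threshold, $M_{k-1}$ and $\hat p_k$ determine whether round $k$ is the first confident round.

## A Additional Related Work

**Calibration and stopping.** Collina et al. (2025) build a halting rule into their protocol and require calibration on the instances that reach each round. Our negative results do not conflict with their guarantees. We study a threshold applied afterwards to a fixed-length conversation, whose calibrators were fitted on all instances.

The closest result on stopping is Proposition 4.1 of Balsubramani (2026). It records that full-history posteriors keep their guarantee at a stopping time, and gives an example at $\delta=0.05$ where scores calibrated separately at each step do not. We show that the failure survives conversation calibration and exact Bayesian updating, and we determine its size. Our Proposition 5.2 is the standard optional-stopping argument, applied to the statistic that it needs.

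**Weakened martingales.** Sequences that are martingales given only their previous value are the "very weak martingales" of Hayes (2005), who proves concentration at a fixed time. Beimel et al. (2018) study jumps of related sequences. Dubins and Pitman (1980) bound maxima of conditional probabilities under unrelated $\sigma$-fields. Mertens and Zamir (1977) found a square-root law with a Gaussian profile for the variation of bounded martingales, which guided our choice of weights. Proving maximal inequalities path by path follows Acciaio et al. (2013). Identity (3) below is a form of Craig's (1991) formula.

**Repeated averaging.** Read backwards in time, our cycle example is a countercurrent heat exchanger. The efficiency of such averaging schemes is a known puzzle (Mishchenko and Pshenichka, 2017). Komisarski (2017) used related ideas to make products of conditional expectations diverge.

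**Rationalizing dialogues.** Di Tillio et al. (2022) and Geanakoplos and Polemarchakis (2023) rationalize a single transcript using Bayesians with perfect recall. That transcript may have tiny probability. Theorem 4.1 instead approximates the whole joint law of transcript and label, using agents who forget. Its chain of one-time pads borrows from garbled circuits, and extends the way unseen bits hide later terms in the chained parities of Shi et al.

## B Warm-Up Example for Section 3

Take sixteen equally likely instances.

| Count | $a^\star$ | $\hat p_1$ | $\hat p_2$ | $\hat p_3$ |
|---|---|---|---|---|
| 1 | 0 | 9/10 | 5/6 | 1/2 |
| 1 | 0 | 5/6 | 5/6 | 9/10 |
| 4 | 1 | 9/10 | 1 | 1 |
| 5 | 1 | 9/10 | 5/6 | 9/10 |
| 4 | 1 | 5/6 | 5/6 | 9/10 |
| 1 | 1 | 5/6 | 5/6 | 1/2 |

Counting verifies Definition 2.1. For example, ten instances have $(\hat p_2,\hat p_3)=(5/6,9/10)$, and nine of them have label 1. With $\delta=1/10$, both label-0 instances stop at the wrong action, so the stopping error is $1/8>\delta$. The reason is that five of the nine instances supporting the round-3 forecast $9/10$ already stopped in round 1.

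## C Proofs for Section 3

### C.1 The lower bound in Theorem 3.1

Let $m=\lceil K/2\rceil$. For $d\in\mathbb Z_{2m}$, let $f_r(d)$ be the probability that simple random walk on this cycle, started at $d$, visits 0 within $r$ steps. Then $f_r(-d)=f_r(d)$ and $f_r(0)=1$, and for $r\geq1$,
$$\tfrac12\big(f_{r-1}(d-1)+f_{r-1}(d+1)\big)\le f_r(d).$$

Take $J$ uniform on $\{1,3,\dots,2m-1\}$. Set $D_k=k-J\bmod 2m$ and $X_k=f_{K-k}(D_k)$. The law of $D_k$ is symmetric under negation, and $D_{k+1}=D_k+1$. Given $D_k\in\{d,-d\}$, the mean of $X_{k+1}$ is therefore the left side above with $r=K-k$. So $X$ is a one-step supermartingale. It always reaches 1, since $J\le K$ and $X_J=1$.

The quantity $m\,\mathbb EX_1$ is the expected number of even residues visited in $K-1$ steps by the walk started at 0. This is at most the corresponding number of even integers for the walk on $\mathbb Z$. By time reversal, that walk is at a new site at time $2j$ with the probability of no return to 0 in $2j$ steps. This probability is $u_j=\binom{2j}{j}4^{-j}$ (Feller, 1968, Chapter III). Hence
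$$\mathbb EX_1\le\frac1m\sum_{j=0}^{m-1}u_j=2u_m\le\frac{2}{\sqrt{\pi m}}\le\sqrt{\frac8{\pi K}}.\qquad\square$$

### C.2 The first upper bound in Theorem 3.1

Replacing $X_k$ by $\min\{X_k/t,1\}$ preserves the one-step condition, by Jensen's inequality and the tower property. So assume $t=1$ and $X_k\in[0,1]$. Put $X_0=X_{K+1}=0$ and $\mu=\mathbb EX_1$. Since $\mathbb E[X_k-X_{k+1}\mid X_k]\ge0$ for $k\ge1$, any measurable $g_k:[0,1]\to[0,1]$ satisfy
$$\mathbb E\sum_{k=1}^Kg_k(X_k)(X_k-X_{k+1})\le\mu.\tag{2}$$

Take $g_k(x)=x^2$. The identity $(y-x)^2(y+2x)=y^3-x^3+3x^2(x-y)$ gives
$$\mathbb E\sum_{k=0}^K(X_{k+1}-X_k)^2(X_{k+1}+2X_k)\le3\mu.$$
Also $(x+y)^2\le(y+2x)(y+x/2)$ for $x,y\ge0$, and $\mathbb E\sum_{k=0}^K(X_{k+1}+X_k/2)\le3K\mu/2$. By Cauchy–Schwarz,
$$2\Pr\Big(\max_kX_k=1\Big)\le\mathbb E\sum_{k=0}^K|X_{k+1}^2-X_k^2|\le\mu\sqrt{9K/2}.\qquad\square$$

### C.3 The second upper bound in Theorem 3.1

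We choose better weights in (2). Write
$$\phi(u)=e^{-u^2/2},\qquad G(u)=\int_u^\infty\phi,\qquad\gamma=G(0)=\sqrt{\pi/2},\qquad Q=G/\gamma.$$
For $u\ge0$ we have $G(u)\le\gamma\phi(u)$, because $\phi(u+v)\le\phi(u)\phi(v)$ for $v\geq0$.

**The weights.** For $\theta\in(0,\pi/2)$, define an increasing bijection $g_\theta$ of $[0,1]$ by
$$g_\theta\big(Q(\rho\sin\theta)\big)=Q(\rho\cos\theta),\qquad\rho\in[0,\infty].$$
Its inverse is $g_{\pi/2-\theta}$. Let $W_\theta(x)=\int_0^xg_\theta$, a convex function. Substitution gives $W_\theta(Q(z))=\frac2\pi\int_z^\infty\phi(v)G(v\cot\theta)\,dv$, which tends to 0 as $\theta\downarrow0$. Its derivative in $\theta$ is $\frac2\pi\phi(z/\sin\theta)$, so
$$W_\theta(Q(z))=\frac2\pi\int_0^\theta\phi(z/\sin\alpha)\,d\alpha.\tag{3}$$
In particular, $W_\theta$ increases with $\theta$, and $W_\theta(1)=2\theta/\pi$.

Let $c(\theta)=\sin\theta\cos\theta$ and $\lambda=1/(\sqrt K+25)$. Call $\theta_1<\dots<\theta_K$ *admissible* if, writing $c_k=c(\theta_k)$,
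$$c_k\ge10\lambda\quad\text{and}\quad2(\theta_{k+1}-\theta_k)\big(\min\{c_k,c_{k+1}\}-2\lambda\big)\ge\lambda^2\tag{4}$$
for all applicable $k$.

**Lemma C.1 (A grid exists).** There is an admissible sequence.

*Proof.* On the interval $I=\{\theta:c(\theta)\ge10\lambda\}$,
$$\int_I2(c-3\lambda)\ge\sqrt{1-400\lambda^2}-3\pi\lambda\ge1-400\lambda^2-3\pi\lambda\ge K\lambda^2.$$
The last step is the inequality $50\sqrt K+225\ge3\pi(\sqrt K+25)$. We can therefore choose $K$ points of $I$ with $\int_{\theta_k}^{\theta_{k+1}}2(c-3\lambda)=\lambda^2$. The integrand is at least $14\lambda$, so $\theta_{k+1}-\theta_k\le\lambda$. Since $|c'|\le1$, we have $c-3\lambda\le\min\{c_k,c_{k+1}\}-2\lambda$ on $[\theta_k,\theta_{k+1}]$. This gives (4). $\square$

For an admissible sequence, abbreviate $g_k=g_{\theta_k}$ and $W_k=W_{\theta_k}$.

**Lemma C.2 (The cost of descending).** For any admissible sequence and any $x_j,\dots,x_{K+1}\in[0,1]$ with $x_j=1$ and $x_{K+1}=0$,
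$$\sum_{k=j}^Kg_k(x_k)(x_k-x_{k+1})\ge\frac2\pi(\theta_j+\lambda\gamma).$$

*Proof.* Put $\epsilon_k=\lambda/c_k\le1/10$ and $\ell_k=\epsilon_k(1+\epsilon_k)$. Define
$$F(\epsilon,\rho)=\lambda(1+\epsilon)\,G(\rho+\epsilon+\epsilon^2),\qquad\Psi_k\big(Q(\rho\sin\theta_k)\big)=F(\epsilon_k,\rho)=c_k\ell_k\,G(\rho+\ell_k).$$
Each $\Psi_k$ is increasing with $\Psi_k(0)=0$. Our potential is $V_k=W_k+\frac2\pi\Psi_k$.

*Step 1: changing the value.* Let $x,y\in[0,1]$, with $y=Q(\rho\sin\theta_k)$, and let
$$D=W_k(y)-W_k(x)+g_k(x)(x-y)\ge0.$$
We claim that
$$\Psi_k(x)-\Psi_k(y)-\frac\pi2D\le\frac12c_k\ell_k^2\,\phi(\rho).\tag{5}$$
This is immediate if $x\le y$. Otherwise, drop the subscript $k$ and write $x=Q(r\sin\theta)$ with $r<\rho$. Then $D=\int_y^x(w-y)\,dg(w)$, so
$$\frac\pi2D=c\int_r^\rho\phi(u\cos\theta)\int_u^\rho\phi(v\sin\theta)\,dv\,du\ \ge\ c\int_r^\rho(\bar u-u)\,\phi(\bar u)\,du,$$
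where $\bar u=\min\{u+\ell,\rho\}$. Here we restricted to $v\le\bar u$ and used $\phi(\bar u\cos\theta)\phi(\bar u\sin\theta)=\phi(\bar u)$. On the other hand,
$$\Psi(x)-\Psi(y)=c\int_r^\rho\ell\,\phi(u+\ell)\,du.$$
The last two integrands agree for $u\le\rho-\ell$. For $\rho-\ell<u<\rho$, the second exceeds the first by at most $(\ell-\rho+u)\phi(\rho)$. Integrating proves (5). The argument includes $y=0$, where $\rho=\infty$ and the right side of (5) is zero.

*Step 2: changing the round.* Let $k<K$, $\Delta=\theta_{k+1}-\theta_k$ and $\bar\epsilon=\max\{\epsilon_k,\epsilon_{k+1}\}$. By (3),
$$\tfrac\pi2\big(W_{k+1}(y)-W_k(y)\big)\ge\Delta\,\phi(\rho).$$
For $0\le\epsilon\le1/10$ and $w=\rho+\epsilon+\epsilon^2$,
$$|\partial_\epsilon F|=\lambda\,\big|G(w)-(1+\epsilon)(1+2\epsilon)\phi(w)\big|\le2\lambda\phi(\rho),$$
since both terms lie in $[0,2\phi(\rho)]$. Also $|\epsilon_{k+1}-\epsilon_k|\le\Delta\bar\epsilon^2/\lambda$, because $|c'|\le1$. Finally, $y=Q(\rho'\sin\theta_{k+1})$ for some $\rho'\le\rho$. Together these give
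$$\Psi_{k+1}(y)\ge F(\epsilon_{k+1},\rho)\ge\Psi_k(y)-2\Delta\bar\epsilon^2\phi(\rho).$$
Condition (4) says that $\Delta(1-2\bar\epsilon)\ge\lambda\bar\epsilon/2$. Since $1-2\bar\epsilon^2\ge(1-2\bar\epsilon)(1+\bar\epsilon)^2$, we obtain
$$\tfrac\pi2\big(V_{k+1}(y)-V_k(y)\big)\ge\tfrac12\lambda\bar\epsilon(1+\bar\epsilon)^2\phi(\rho)\ge\tfrac12c_k\ell_k^2\,\phi(\rho).\tag{6}$$

*Step 3: summing.* By (5) and (6), $g_k(x)(x-y)\ge V_k(x)-V_{k+1}(y)$ for $k<K$. By (5) with $y=0$, $g_K(x)x\ge V_K(x)$. The sum in the lemma is thus at least $V_j(1)=\frac2\pi(\theta_j+\Psi_j(1))$. To finish, note that
$$\Psi_j(1)\ge\lambda(1+\epsilon_j)(\gamma-\ell_j)=\lambda\gamma+\lambda\epsilon_j\big(\gamma-(1+\epsilon_j)^2\big)\ge\lambda\gamma,$$
since $\gamma>1.21$. $\square$

**Completing the proof.** Fix an admissible sequence. For $x_1,\dots,x_K\in[0,1]$ and $x_{K+1}=0$, let $S=\sum_{k=1}^Kg_k(x_k)(x_k-x_{k+1})$. By convexity, the $k$th term is at least $W_k(x_k)-W_k(x_{k+1})$. Since $W_k\le W_{k+1}$, it follows that $S\ge W_1(x_1)\ge0$.

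Now suppose $x_j=1$. Put $y_k=g_k(x_k)$ and $y_0=0$, so $y_j=1$. Summation by parts gives
$$S=\sum_{k=1}^jx_k(y_k-y_{k-1})+\sum_{k=j}^Ky_k(x_k-x_{k+1})-1.$$
Lemma C.2 bounds the second sum. It also bounds the first, read backwards, because $x_k=g_{\pi/2-\theta_k}(y_k)$ and the sequence $\pi/2-\theta_K,\dots,\pi/2-\theta_1$ is admissible. Hence
$$S\ge\frac2\pi\Big(\frac\pi2-\theta_j+\lambda\gamma\Big)+\frac2\pi(\theta_j+\lambda\gamma)-1=\lambda\sqrt{8/\pi}.$$
By (2), $C_K\le\sqrt{\pi/8}\,(\sqrt K+25)\le\sqrt{\pi K/8}+16$. $\square$

### C.4 The upper bound in Theorem 3.2

Fix an action $a$ with $\Pr(a^\star\ne a)>0$. Let $q_k=\hat p_k(a)$ and $L_k=q_k/(1-q_k)$. By calibration, $L_k$ is almost surely finite on $\{a^\star\ne a\}$. For measurable $h\ge0$ with $h(\infty)=0$, Definition 2.1 gives
$$\begin{aligned}\mathbb E[h(L_k)L_{k+1};\,a^\star\ne a]&=\mathbb E[h(L_k)q_{k+1};\,q_{k+1}<1]\\&\le\mathbb E[h(L_k);\,a^\star=a]\\&=\mathbb E[h(L_k)q_k]=\mathbb E[h(L_k)L_k;\,a^\star\ne a].\end{aligned}$$
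So $L$ is a one-step supermartingale given $a^\star\ne a$. In the same way, $\mathbb E[L_1;\,a^\star\ne a]\le\Pr(a^\star=a)$. Taking $t=(1-\delta)/\delta$ in Definition 2.3,
$$\Pr\Big(a^\star\ne a,\ \max_kq_k\ge1-\delta\Big)\le C_K\frac{\delta}{1-\delta}\Pr(a^\star=a).$$
Sum over $a$. Theorem 3.1 and the bound $\mathrm{err}\le1$ then give the asymptotic upper bound. $\square$

### C.5 The lower bound in Theorem 3.2

Fix $\varepsilon\in(0,1/4)$. Let $n$ be large in terms of $\varepsilon$, let $m=\lceil n^{2/3}\rceil$, and let
$$b\ge(1+\varepsilon)\sqrt{\pi n/8}.\tag{7}$$
We build an $n$-round conversation. All congruences below are modulo 2.

For $0\le d\le m$, now let $f_r(d)$ be the probability that simple random walk from $d$ visits 0 within $r$ steps and before visiting $m$. Thus $f_r(0)=1$, $f_r(m)=0$, and $f_r(d)<1$ for $d>0$. For $0<d<m$ and $r\ge1$,
$$2f_r(d)=f_{r-1}(d-1)+f_{r-1}(d+1).\tag{8}$$

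**States.** For each $s\in\{0,1\}$ there is a *track $s$* with depths $0,\dots,m$. The two tracks share depth $m$, called the *hub*. In round $k$, depth $d$ of track $s$ reports odds $1+bf_{n-k}(d)$ in favor of $s$. There is also an absorbing state *sure $s$*, which gives $s$ probability one.

**Flows.** We describe an unnormalized measure for label 1. The measure for label 0 is its mirror image, so the labels are equally likely. In round $k$, only depths $d\equiv k$ are occupied, apart from the hub. The masses are:

| Location | Track 1 | Track 0 |
|---|---|---|
| Depth $0<d<m$ | $2(1+bf_{n-k}(d))$ | $2$ |
| Depth $0$ | $1+b$ | $1$ |

The hub holds a *reserve*
$$R_k=b\sum_{k\le i<n,\ i\equiv m}f_{n-i-1}(m-1),$$
plus two further units when $k\equiv m$. The sure states start empty.

Between rounds $k$ and $k+1$, consider each $d\equiv k$ in $[0,m]$ and each neighbor $d'=d\pm1$ in $[0,m]$. Move mass $1+bf_{n-k-1}(d')$ from $d$ to $d'$ on track 1, and mass 1 on track 0. What remains at depth 0 of track 1 moves to sure 1. What remains at the hub stays there. By (8) and the definition of $R_k$, these flows produce exactly the stated masses.

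**Calibration.** On every transition, the ratio of the two labels' masses equals the odds reported at its destination. The same holds for each state in round 1. So *any* measure on paths with these flows is conversation-calibrated. We remain free to decide which incoming mass takes which outgoing transition.

**Total mass.** Let $H_k=2\sum_{0<d<m,\ d\equiv k}f_{n-k}(d)$. We claim that, uniformly in $k$,
$$H_k=\sqrt{2(n-k)/\pi}+O(1).\tag{9}$$
Let $S_r^*$ be the maximum of an $r$-step simple random walk from 0. The reflection principle gives $\mathbb ES_r^*=\sqrt{2r/\pi}+O(1)$, and the maximal Hoeffding inequality gives $\Pr(S_n^*\ge d)\le e^{-d^2/(2n)}$. For $r\le n$, the strong Markov property at $m$ shows that
$$0\le\Pr(S_r^*\ge d)-f_r(d)\le e^{-m^2/(2n)}.$$
By monotonicity, twice the sum of $\Pr(S_r^*\ge d)$ over positive $d$ of either parity is within 1 of $\mathbb ES_r^*$. The terms with $d\ge m$ contribute $o(1)$. This proves (9).

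The same tail bound gives $R_1=O(b)$. The total label-1 mass $Z$ therefore satisfies
$$Z\le bH_1+R_1+2m+2=(1+o(1))\,b\sqrt{2n/\pi},\tag{10}$$
uniformly over $b$ satisfying (7).

**Routing.** We use three rules.

1. On track 0, each unit keeps its direction, reversing only at depth 0. A unit that reaches the hub from track 1 continues immediately onto track 0.
2. A unit that reaches the hub from track 0 continues along track 1 straight to depth 0. Until it arrives there, call it *returning*. In round 1, designate one returning unit at each occupied depth $0<d<m$ of track 1, and treat any non-reserve units at the hub as having just arrived. All other mass entering track 1 comes from the reserve.
3. Call the non-returning mass at depths $0,\dots,m-1$ of track 1 the *queue*. Call mass *fresh* if it has never visited depth 0 of either track. At each depth $d$ of the queue, fill the flow to $d+1$ with fresh mass first.

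These rules keep the queue ordered: fresh mass is never at a smaller depth than non-fresh mass. This holds in round 1, when all mass is fresh. Distinct occupied depths differ by at least two, so their masses cannot cross in one step. Rule 3 preserves the order within a depth. Finally, reserve mass is fresh and joins at the largest depth, while mass becomes non-fresh, or joins after returning, only at depth 0.

Let $F_k$ be the fresh mass in the queue in round $k$, so $F_1\ge bH_1$. There are two cases for the next round. If some fresh queue mass reaches depth 0 in round $k+1$, the ordering and rule 3 imply that all queue mass at positive depth is then fresh. In this case $F_{k+1}\ge bH_{k+1}$. Otherwise, fresh mass is lost only to the hub, which takes one unit every second round. By induction,
$$F_k\ge\min_{j\le k}\Big(bH_j-\frac{k-j+1}2\Big).$$
For $j\le(1-\varepsilon)n$, (7) and (9) give $bH_j\ge\frac12\sqrt{n(n-j)}\ge\frac12(n-j)$. Hence $F_k\ge(n-k-1)/2\ge1$ for all $k\le(1-\varepsilon)n$.

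**Counting errors.** Consider such a round with $k\equiv m-1$. By the ordering and rule 3, the whole unit that moves from the queue to the hub is fresh. It reaches depth 0 of track 0 in round $k+m+1\le n$, without having visited any depth 0 or sure state before. These units are disjoint for different $k$, because their first visits to depth 0 occur in different rounds. By (10) and symmetry, an instance follows such a path to the end of the wrong track with probability at least
$$\frac{(1-\varepsilon)n/2-1}{Z}\ge(1-2\varepsilon)\frac{\sqrt{\pi n/8}}{b}.\tag{11}$$

**Choosing the parameters.** Given $K$ and $\delta$, take
$$n=\min\Big\{K-1,\ \Big\lfloor\frac8\pi\Big(\frac{1-2\delta}{(1+\varepsilon)\delta}\Big)^2\Big\rfloor\Big\},$$
which tends to infinity. Take $b\le1/\delta$ slightly larger than $(1-2\delta)/\delta$, so that (7) holds. The odds at depth 0 exceed $(1-\delta)/\delta$. If the excess in $b$ is small enough, the finitely many odds at positive depths are strictly below $(1-\delta)/\delta$. The confident states are then exactly the two of depth 0 and the two sure states.

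Prepend the constant forecast $1/2$, and repeat the last forecast to fill $K$ rounds. Both operations preserve conversation calibration. By (11), the stopping error is at least
$$(1-2\varepsilon)\,\delta\sqrt{\pi n/8}\ \ge\ \Big(\frac{1-2\varepsilon}{1+\varepsilon}-o(1)\Big)\min\Big\{1,\ \delta\sqrt{\pi K/8}\Big\}.$$
Since $\varepsilon$ was arbitrary, the theorem follows. $\square$

## D Proofs for Section 4

We prove Theorem 4.1. Write $q=(q_1,\dots,q_K)$, and let $N_k$ be the number of values of $q_k$. Set $n_K=1$ and $n_{k-1}=4n_kN_k$. Fix a small $\eta>0$.

**Keys that carry evidence.** Independently for each $k$, and independently of $(a^\star,q)$, draw:

- a key $s_k$, uniform on $\{0,\dots,n_k-1\}$;
- a sign $\omega_k$ whose mean given $s_k=s$ is $\tanh\eta_{k,s}$, where $\eta_{k,s}=\eta(s+1)/(n_k+1)$;
- a sign $\zeta_k$ with mean $\tanh\eta$, independent of $(s_k,\omega_k)$.

Starting from $u_{K+1}=2a^\star-1$, define
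$$u_k=u_{k+1}\zeta_k,\qquad v_k=u_{k+1}\omega_k,\qquad T_k=(u_k,s_k,v_k).$$
Three properties follow from this construction.

1. The tags $(T_1,\dots,T_K)$ are independent of $q$ given $a^\star$.
2. The tags $T_1,\dots,T_{k-1}$ are functions of $u_k$ and of variables independent of $(a^\star,q,T_k)$. So they are independent of $(a^\star,q)$ given $T_k$.
3. For any index set $J$, the keys $(s_j)_{j\in J}$ are jointly uniform and independent of $(a^\star,q,(T_i)_{i\notin J})$.

Given $u_{k+1}=e$, the probability that $T_k=(u,s,v)$ is
$$\frac{(1+eu\tanh\eta)(1+ev\tanh\eta_{k,s})}{4n_k}.$$
As a function of $e$, this is proportional to $1+e\tanh(u\eta+v\eta_{k,s})$. Also $\mathbb E[u_{k+1}\mid a^\star]=(2a^\star-1)(\tanh\eta)^{K-k}$. The likelihood ratio of $T_k$ for label 1 against label 0 is therefore
$$\Lambda_k=\frac{1+r_k}{1-r_k},\qquad r_k=(\tanh\eta)^{K-k}\tanh(u_k\eta+v_k\eta_{k,s_k}).$$
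It lies in $[e^{-4\eta},e^{4\eta}]$. It also determines $s_k$, since $|u\eta+v\eta_{k,s}|=\eta\pm\eta_{k,s}$.

Let $\bar p_k$ be the probability whose odds are $\Lambda_k$ times the odds of $q_k$. By conversation calibration and properties 1 and 2,
$$\Pr(a^\star=1\mid q_{k-1},q_k,T_1,\dots,T_k)=\bar p_k.\tag{12}$$
For small $\eta$, we have $|\bar p_k-q_k|\le\varepsilon$, and $\bar p_k$ determines $q_k$. If $\bar p_k\in(0,1)$, it then determines $\Lambda_k$ and hence the key $s_k$.

**Observations.** For $k\ge2$, identify the possible pairs $(q_k,T_k)$ with the integers modulo $n_{k-1}$, and form the box
$$B_k=(q_k,T_k)+s_{k-1}\bmod n_{k-1}.$$
Give Alice $x_A=(T_1,B_3,B_5,\dots)$ and Bob $x_B=(B_2,B_4,\dots)$.

**The dialogue.** We show by induction that $p_k=\bar p_k$. In round 1, property 3 shows that Alice's boxes are independent of $(a^\star,T_1)$. Since $q_1$ is constant, $p_1=\bar p_1$.

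For $k\ge2$, first condition on the larger collection $(x_{\sigma(k)},q_{k-1},T_{k-1})$. This is equivalent to observing $(q_{k-1},T_{k-1},q_k,T_k)$, the tag $T_1$ if Alice speaks, and the speaker's boxes other than $B_k$. The keys to those boxes have indices of the same parity as $k-1$, but different from $k-1$. So none of these indices belongs to an observed tag or to a tag inside one of the speaker's boxes. By property 3, those boxes are jointly independent of $a^\star$ and of everything else observed. Equation (12) now gives
$$\Pr(a^\star=1\mid x_{\sigma(k)},q_{k-1},T_{k-1})=\bar p_k.\tag{13}$$

Next, $\bar p_k$ is a function of $(x_{\sigma(k)},\bar p_{k-1})$. If $\bar p_{k-1}\in(0,1)$, that message reveals $s_{k-1}$, which opens $B_k$. If $\bar p_{k-1}\in\{0,1\}$, calibration forces $q_{k-1}$, $a^\star$, $q_k$ and $\bar p_k$ to equal it almost surely. Since $\bar p_{k-1}$ is a function of $(q_{k-1},T_{k-1})$, the tower property applied to (13) gives $p_k=\bar p_k$.

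Finally, the conversation in Appendix C.5 starts with a constant forecast and takes finitely many values, none equal to $\delta$ or $1-\delta$. A close enough approximation therefore has the same stopping error. $\square$

## E Proofs for Section 5

### E.1 Proof of Proposition 5.1

Take an $N$-round calibrated conversation, repeat each forecast $w$ times, and truncate to $K$ rounds. Each window contains the current forecast and at most its predecessor in the original sequence. The result is calibrated with window $w$ and has the same stopping error. This proves the first inequality.

Conversely, take a conversation calibrated with window $w$, and pad it to $Nw$ rounds by repeating its last forecast. Block $i$ consists of rounds $(i-1)w<k\le iw$. Let $\tau_i$ be its first confident round, or $iw$ if there is none. Within this block, $\hat p_k$ is the conditional law of $a^\star$ given
$$\mathcal F_k=\sigma(\hat p_{(i-1)w},\dots,\hat p_k).$$
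By optional stopping, $\hat p_{\tau_i}$ is its conditional law given $\mathcal F_{\tau_i}$. Moreover, $\hat p_{(i-1)w}$ is $\mathcal F_{\tau_i}$-measurable and $\hat p_{\tau_i}$ is $\mathcal F_{iw}$-measurable. Hence
$$\hat p_{\tau_1},\ \hat p_w,\ \hat p_{\tau_2},\ \hat p_{2w},\ \dots,\ \hat p_{\tau_N},\ \hat p_{Nw}$$
is conversation-calibrated. It has the same first confident forecast as the original conversation. $\square$

### E.2 Proof of Proposition 5.2

The tower property gives $\Pr(a^\star=a\mid\hat p_k,\hat p_{k-1},M_{k-1})=\hat p_k(a)$, which implies conversation calibration. The event
$$\{\tau=k\}=\Big\{M_{k-1}<1-\delta\le\max_a\hat p_k(a)\Big\}$$
and the action chosen on it are determined by these conditioning variables. So the probability of stopping wrongly in round $k$ is at most $\delta\Pr(\tau=k)$. Sum over $k$. $\square$

## F Limitations

Our bounds are worst-case statements under exact calibration. We have not measured the effect in language-model conversations, and we do not treat estimation error in Algorithm 1. The lower bound in Theorem 3.2 is asymptotic, and we do not determine the bounded term in $C_K$. The Bayesian construction uses high-precision messages and large observation spaces. Whether Bayesians who round their reports coarsely can attain the same error remains open.
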